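# SHORT PROOFS OF COMPATIBLE BORROWING AND THE CONTINUOUS-TIME LIMIT IN SURVIVAL DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian Continuous-Time Survival Distillation (BayCSD) is supported by two propositions. The first states that a compatible teacher preserves the target parameter and does not increase the asymptotic covariance of its estimator. The second identifies the limit of the interval Kullback–Leibler (KL) criterion as the comparison grid is refined. We give shorter proofs of both, with no additional hypothesis. The first proof computes no derivative of the Bernoulli KL and uses no matrix square root. The second is a single application of bounded convergence, with no Taylor expansion, remainder sum, or boundary estimate. Its pointwise argument also extends to hazards that vanish or diverge at the origin, such as Weibull hazards.

## 1 INTRODUCTION

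Survival distillation fits a student model to censored outcomes while penalizing disagreement with an external teacher. In BayCSD (Anonymous, 2026), the penalty is a sum of Bernoulli KL divergences between conditional failure probabilities. That paper has two numbered results, one on compatible borrowing and one on grid refinement. Neither is designated the main theorem, so we prove both.

The original proofs compute more than the statements need. The borrowing proof calculates the gradient and Hessian of the penalty, although it uses only that the gradient is zero and the Hessian is positive semidefinite. The refinement proof approximates each summand uniformly, sums the errors, passes to the limit in the approximation, and then corrects for the interval in which follow-up ends.

Our contributions are threefold. First, we obtain every property of the penalty needed for compatible borrowing from the fact that the true parameter minimizes it, and we obtain the covariance ordering by expanding one product. Second, we pass to the continuous-time limit in the exact criterion, censoring mask included, so that no approximation error arises. Third, we use this argument to remove the upper and lower bounds on the hazards. No result of the BayCSD paper is used in the proofs.

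## 2 Related Work

**Variance reduction by distillation.** KL penalties toward external survival predictions were developed by Wang et al. (2025; 2026). Menon et al. (2021) explain distillation through variance reduction, and Xie et al. (2026) prove an asymptotic covariance ordering for pure distillation in generalized linear models. The closest counterpart of Proposition 1 is Theorem 2.1 of Jeon et al. (2026). It gives the same sandwich form, at unit borrowing weight, for posterior means in a semiparametric Cox model. These results concern other estimators and do not give Proposition 1 as stated.

The ingredients of our first proof have precedents. Morad et al. (2026) observe, for classification, that a student matching an exact teacher minimizes every per-sample loss, so every per-sample gradient vanishes. We apply that observation at both first and second order. The linearization of the estimating equation is classical (Cramér, 1946; van der Vaart, 1998) and is also the argument used in the BayCSD paper. The final matrix identity is the usual variance comparison for ridge regression (Hoerl & Kennard, 1970; van Wieringen, 2015), with a general penalty matrix.

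**Continuous-time KL limits.** The integrand $a\log(a/b)-a+b$ is the KL rate between Poisson processes (see Leskelä, 2024, Theorem 6.1). Opper & Sanguinetti (2008) derive its analogue for Markov jump processes by letting a time step tend to zero. To our knowledge, the only earlier proof for the masked survival criterion is that of Anonymous (2026). It applies dominated convergence to a step function built from the leading term of an expansion. We keep the step-function device and apply it to the summands themselves.

## 3 Survival Distillation and Its Statistical Properties

### 3.1 Target student model

Subject $i=1,\dots,n$ has follow-up time $Y_i>0$, event indicator $\Delta_i$, and covariates $\mathbf X_i$. The student has hazard $h_\vartheta(t\mid\mathbf X_i)$ and survival function $S_\vartheta(t\mid\mathbf X_i)=\exp\{-\int_0^t h_\vartheta(u\mid\mathbf X_i)\,du\}$, with $\vartheta\in\Theta\subset\mathbb R^d$. The target criterion is

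$$
R_n(\vartheta)=\frac1n\sum_{i=1}^n r_i(\vartheta),\qquad r_i(\vartheta)=-\Delta_i\log h_\vartheta(Y_i\mid\mathbf X_i)-\log S_\vartheta(Y_i\mid\mathbf X_i). \tag{1}
$$

BayCSD takes $h_\vartheta$ to be of relative-risk form. The proofs do not need this restriction.

### 3.2 Censor-aware interval criterion

Let $S_i^e$ be the teacher's survival curve for subject $i$, and let $0=\tau_0<\dots<\tau_K$ be a comparison partition. Define

$$
p^e_{ik}=1-\frac{S^e_i(\tau_k)}{S^e_i(\tau_{k-1})},\qquad p_{ik}(\vartheta)=1-\frac{S_\vartheta(\tau_k\mid\mathbf X_i)}{S_\vartheta(\tau_{k-1}\mid\mathbf X_i)}.
$$

The mask $W_{ik}$ equals one if $Y_i\ge\tau_k$, or if $\Delta_i=1$ and $\tau_{k-1}<Y_i<\tau_k$. Otherwise it equals zero. With the Bernoulli KL divergence

$$
d_{\rm B}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ \ge 0,
$$

the distillation criterion is

$$
Q_n(\vartheta)=\frac1n\sum_{i=1}^n q_i(\vartheta),\qquad q_i(\vartheta)=\sum_{k=1}^K W_{ik}\,d_{\rm B}\{p^e_{ik},p_{ik}(\vartheta)\}. \tag{2}
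$$

### 3.3 Statistical properties

Write $R=\mathbb E r_i$ and $Q=\mathbb E q_i$. Let $\vartheta_0$ be the target parameter, put $H_R=\nabla^2R(\vartheta_0)$, and fix a borrowing weight $\eta\ge0$. The next two results are Propositions 1 and 2 of Anonymous (2026).

**Proposition 1** (Compatible borrowing). *Assume the sampling conditions of Appendix A.1, including correct specification. Assume also that $p^e_{ik}=p_{ik}(\vartheta_0)$ almost surely on $\{W_{ik}=1\}$. Then $\vartheta_0$ is a local minimizer of $R+\eta Q$, and $G:=\nabla^2Q(\vartheta_0)\succeq0$. With $H_\eta=H_R+\eta G$, any consistent local minimizer $\widetilde\vartheta_n$ of $R_n+\eta Q_n$ satisfies*

$$
\sqrt n(\widetilde\vartheta_n-\vartheta_0)\Rightarrow N(0,\Sigma_\eta),\qquad \Sigma_\eta:=H_\eta^{-1}H_RH_\eta^{-1}\preceq H_R^{-1}. \tag{3}
$$

Appendix A.2 gives the proof. Apart from the sampling conditions, all it uses about the penalty is that $q_i\ge0=q_i(\vartheta_0)$.

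**Proposition 2** (Continuous-time limit). *Fix the data, $\vartheta$, and $\tau>0$. Let the teacher and student curves be absolutely continuous on $[0,\tau]$, with hazards $h^e_i$ and $h_\vartheta(\cdot\mid\mathbf X_i)$ that are piecewise continuous and take values in some $[\underline h,\overline h]\subset(0,\infty)$. Let $Q_{n,m}$ be the criterion (2) for a partition of $[0,\tau]$ with mesh $\delta_m$. If $\delta_m\to0$, then*

$$
Q_{n,m}(\vartheta)\to\frac1n\sum_{i=1}^n\int_0^{Y_i\wedge\tau}d_{\rm I}\{h^e_i(t),h_\vartheta(t\mid\mathbf X_i)\}\,dt,\qquad d_{\rm I}(a,b)=a\log\frac ab-a+b. \tag{4}
$$

The partitions need not be nested or equally spaced. In the proof (Appendix A.3), the uniform hazard bounds serve only to bound an integrand. This leads to the following extension, proved in Appendix A.4.

**Proposition 3** (Integrable hazards). *The limit (4) still holds if, for each subject, the two hazards are merely integrable and almost everywhere positive on $[0,\tau]$, and their discrepancy $d_{\rm I}$ is integrable on $[0,\tau]$.*

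This covers every pair of Weibull hazards, because $t^{\kappa-1}(1+|\log t|)$ is integrable at zero for all $\kappa>0$. Proposition 2 excludes Weibull hazards whose shape differs from one.

## 4 Comparison of Proofs

Table 1 matches the steps of the original proofs with their replacements.

Table 1: **Steps replaced or removed.** Equation numbers in the middle column refer to Anonymous (2026).

| Step | Original proof | Present proof |
|---|---|---|
| *Proposition 1* | | |
| Zero teacher score | KL derivatives and chain rule, (23)–(24) | First-order condition at a minimum |
| $G\succeq0$ | Second-order chain rule and outer-product formula, (25)–(26) | Second-order condition at a minimum |
| Normal limit | Linearization, (27)–(28) | Same argument |
| Covariance ordering | Matrix square roots and eigenvalues, (29) | One product expanded |
| *Proposition 2* | | |
| Short intervals | Uniform expansion with $O(\delta^2)$ remainder, (42) | Pointwise limit |
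| Accumulated error | Sum of remainders, (43) | Does not arise |
| Passage to the limit | Dominated convergence for the leading term | Bounded convergence for the exact criterion |
| End of follow-up | Case analysis and symmetric-difference bound, (44) | The mask converges pointwise |

The longer calculations also yield a closed form for $G$ and an error bound at finite mesh. Neither is part of the propositions, and we do not derive them.

## 5 Discussion

The linearization in Proposition 1 is the one step that we leave unchanged. At $\eta=0$, the proposition is the asymptotic normality of a consistent maximum likelihood estimator, so every proof must establish at least that. Beyond this classical case, our proof needs only the conditions at a minimum (5) and the identity (7).

The proofs also show which modeling choices matter. Proposition 1 holds for any nonnegative subject-level discrepancy that vanishes at $\vartheta_0$ and meets the sampling conditions. Proposition 2 holds for any rule that keeps or drops the interval containing $Y_i$.

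## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It has not been independently reviewed or formally verified.

## A CONDITIONS AND PROOFS

### A.1 Sampling conditions

The teacher, partition, dimension $d$, and weight $\eta$ do not change with $n$. The subject records, together with their teacher predictions, are independent and identically distributed. Each condition below is assumed in Appendix B.1 of Anonymous (2026).

1. The point $\vartheta_0$ is interior to $\Theta$, it is a locally unique minimizer of $R$, and $H_R\succ0$.
2. On a ball $U$ around $\vartheta_0$, the functions $r_i$ and $q_i$ are $C^2$ and have finite means. Their derivatives have integrable envelopes, under which $R$ and $Q$ are $C^2$ and the Hessians of $R_n$ and $Q_n$ converge in probability to those of $R$ and $Q$, uniformly on $U$.
3. The model is regular and correctly specified, so the score $\nabla r_i(\vartheta_0)$ has mean zero and covariance $H_R$.
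4. The estimator $\widetilde\vartheta_n$ is an interior local minimizer of $M_n:=R_n+\eta Q_n$, and $\widetilde\vartheta_n\to\vartheta_0$ in probability.

### A.2 Compatible borrowing: proof of Proposition 1

**A common minimum.** Almost surely, $q_i\ge0=q_i(\vartheta_0)$. Hence $\vartheta_0$ minimizes both $Q_n$ and $Q$. It locally minimizes $R$, and therefore also $R+\eta Q$. The necessary conditions at an interior minimum give

$$
\nabla Q_n(\vartheta_0)=0\quad\text{almost surely},\qquad G=\nabla^2Q(\vartheta_0)\succeq0. \tag{5}
$$

In particular, $H_\eta\succ0$.

**Normal limit.** With probability tending to one, $\widetilde\vartheta_n\in U$. On this event, let $A_n$ be the average of $\nabla^2M_n$ along the segment from $\vartheta_0$ to $\widetilde\vartheta_n$. Conditions 2 and 4 give $A_n\to H_\eta$ in probability. Since $\nabla M_n(\widetilde\vartheta_n)=0$, the fundamental theorem of calculus, (5), and the central limit theorem give, in turn,

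$$
A_n\sqrt n(\widetilde\vartheta_n-\vartheta_0)=-\sqrt n\,\nabla M_n(\vartheta_0)=-\sqrt n\,\nabla R_n(\vartheta_0)\Rightarrow N(0,H_R). \tag{6}
$$

As $H_\eta$ is invertible, Slutsky's theorem yields $\sqrt n(\widetilde\vartheta_n-\vartheta_0)\Rightarrow N(0,\Sigma_\eta)$.

**Covariance ordering.** Substituting $H_\eta=H_R+\eta G$ gives

$$
H_\eta(H_R^{-1}-\Sigma_\eta)H_\eta=H_\eta H_R^{-1}H_\eta-H_R=2\eta G+\eta^2GH_R^{-1}G\succeq0. \tag{7}
$$

Since $H_\eta$ is symmetric and invertible, $\Sigma_\eta\preceq H_R^{-1}$. ∎

### A.3 Partition refinement: proof of Proposition 2

**Exact integral form.** It suffices to treat one subject, with follow-up time $Y$, teacher hazard $a$, and student hazard $b$. For $t\in(0,\tau]$, let $J=(\tau_{k-1},\tau_k]$ be the interval of the $m$th partition that contains $t$. Write $|J|$ for its length and $W$ for its mask. Its failure probabilities are $p^e=1-e^{-\int_Ja}$ and $p=1-e^{-\int_Jb}$. The subject's sum in (2) is exactly $\int_0^\tau g_m(t)\,dt$, where

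$$
g_m(t):=\frac{W\,d_{\rm B}(p^e,p)}{|J|}=W\left\{\frac{p^e}{|J|}\log\frac{p^e}{p}+\frac{1-p^e}{|J|}\int_J(b-a)\right\}. \tag{8}
$$

**Boundedness.** For $x\ge0$,

$$
xe^{-x}\le1-e^{-x}\le x. \tag{9}
$$

Thus $p^e/|J|$ and $p/|J|$ both lie in $[\underline h e^{-\overline h\tau},\overline h]$. By (8), $g_m(t)$ is bounded uniformly in $m$ and $t$.

**Pointwise limit.** Let $t\ne Y$ be a continuity point of $a$ and $b$. This excludes only finitely many points. Once $\delta_m<|t-Y|$, the closure of $J$ lies strictly on one side of $Y$, so $W=\mathbb I\{t<Y\}$. The averages of $a$ and $b$ over $J$ tend to $a(t)$ and $b(t)$. By (9), so do $p^e/|J|$ and $p/|J|$, and in particular $p^e\to0$. Hence

$$
g_m(t)\to\mathbb I\{t<Y\}\left\{a(t)\log\frac{a(t)}{b(t)}+b(t)-a(t)\right\}. \tag{10}
$$

Bounded convergence gives (4). ∎

### A.4 Integrable hazards: proof of Proposition 3

This subsection is not needed for Propositions 1 and 2. It uses the standard pairing of Fatou's lemma with the log-sum inequality, in the notation of Appendix A.3.

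**Lower bound.** By Lebesgue's differentiation theorem, the averages of $a$ and $b$ over $J$ tend to $a(t),b(t)\in(0,\infty)$ for almost every $t$. Thus (10) holds almost everywhere. Since $g_m\ge0$, Fatou's lemma gives

$$
\liminf_m\int_0^\tau g_m\ge\int_0^{Y\wedge\tau}d_{\rm I}(a,b).
$$

**Upper bound.** For positive integrable functions $u,v$ on a measure space, the log-sum inequality states that $(\int u)\log(\int u/\int v)\le\int u\log(u/v)$. It is Jensen's inequality for $x\log x$ (see Cover & Thomas, 2006, Section 2.7, for finite sums).

Put $\alpha=\int_Ja$ and $\beta=\int_Jb$, and let $\pi_\lambda(j)=e^{-\lambda}\lambda^j/j!$. Apply the inequality first to $\pi_\alpha,\pi_\beta$ on $\{j\ge1\}$, where their total masses are $p^e$ and $p$. Then apply it to $a,b$ on $J$. This gives

$$
d_{\rm B}(p^e,p)\le\sum_{j\ge0}\pi_\alpha(j)\log\frac{\pi_\alpha(j)}{\pi_\beta(j)}=d_{\rm I}(\alpha,\beta)\le\int_Jd_{\rm I}(a,b).
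$$

Every interval with $W=1$ lies in $(0,(Y+\delta_m)\wedge\tau]$. Since $d_{\rm I}(a,b)$ is nonnegative and integrable,

$$
\int_0^\tau g_m\le\int_0^{(Y+\delta_m)\wedge\tau}d_{\rm I}(a,b)\longrightarrow\int_0^{Y\wedge\tau}d_{\rm I}(a,b).
$$

The two bounds agree, and averaging over subjects gives (4). ∎
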